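\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\ou}{\bar u}
\newcommand{\oy}{\bar y}
\newcommand{\oa}{\bar a}
\newcommand{\oz}{\bar z}
\newcommand{\oT}{\bar T}
\newcommand{\oxi}{\bar\xi}
\newcommand{\ve}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\cK}{\mathcal K}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\DeclareMathOperator{\supp}{supp}

\title{A Sharp Weierstrass Condition for Controlled Sweeping Processes\\ with Variable Time under Constant Rank}
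\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study free-time Bolza problems for a perturbed sweeping process whose moving set is a controlled translate of a possibly nonconvex set. This set is given by $C^2$ inequalities satisfying the constant rank condition, and the running cost is smooth with at most quadratic growth in the velocities. Necessary conditions are obtained for every intermediate local minimizer, with no assumption of relaxation stability, convexity, or bounded variation. One collection of multipliers satisfies signed adjoint relations, a pointwise Hamiltonian identity, and a new Weierstrass condition. In the latter, the normal reaction is maximized together with the controls, and the adjoint vector is supplemented by a positively homogeneous function on the tangent cone. All reactions take part in the maximization at the times where the constraints on the translation are inactive or transversal to the contact. For such times, we describe exactly which Weierstrass excess functions occur along minimizers. The supplementary function is linear on smooth parts of the boundary, but at corners it may have to be nonlinear: a planar problem with a quadratic cost has a global minimizer for which no adjoint vector satisfies the maximum condition.
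\end{abstract}

\noindent{\em Keywords:} Sweeping processes, optimal control, variable time, Weierstrass condition, maximum principle, relaxation, variational analysis, motion models

\section{Introduction and Problem Formulation}\label{S1}

Moreau's {\em sweeping process} \cite{moreau} is the differential inclusion $-\dot x(t)\in N_{C(t)}(x(t))$. It describes a point that stays at rest until the boundary of a moving set pushes it. For convex and prox-regular sets the trajectory is determined by its starting point, so optimization problems arise only after controls are placed in the moving set or in a perturbation of the dynamics.

Two methods account for most of the known {\em necessary optimality conditions}. Discrete approximations were applied to controlled polyhedra in \cite{chhm}, to controlled translates of prox-regular sets in \cite{cm}, and to polyhedral problems with free time in \cite{cmnn}. Penalization has produced maximum principles for Mayer problems with prescribed moving sets; see \cite{cz,pfs} and, for free time, \cite{bbr}.

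We consider the problem $(P)$ introduced by Cao, Mordukhovich, D.~Nguyen, T.~Nguyen, and Thieu \cite{source}: minimize
\begin{equation}\label{cost}
J[x,u,a,T]:=\varphi\big(x(T),T\big)+\int_0^T\ell\big(t,x(t),u(t),a(t),\dot x(t),\dot u(t)\big)\,dt
\end{equation}
over $T>0$, $x,u\in W^{1,2}([0,T];\R^n)$, and measurable $a(\cdot)$ subject to
\begin{equation}\label{dyn}
\begin{cases}
-\dot x(t)\in N_C\big(x(t)-u(t)\big)+f\big(x(t),a(t)\big),\quad a(t)\in A\quad\text{a.e. on }[0,T],\\
\nu_j\big(u(t)\big)\le0\quad\text{on }[0,T],\quad j=1,\dots,k,\\
x(0)=x_0,\qquad\big(x(T),T\big)\in\Xi,
\end{cases}
\end{equation}
where $C:=\{y\in\R^n\mid g_i(y)\ge0,\ i=1,\dots,m\}$. We call $y:=x-u$ the {\em relative position} and $\xi:=-\dot x-f(x,a)\in N_C(y)$ the {\em reaction}.

The main results of \cite{source}, Theorems~7.1 and 7.2 there, are necessary conditions for finite-difference problems whose solutions converge to a given local minimizer of $(P)$. Cao, Mordukhovich, T.~Nguyen, and Phung \cite{follow} have recently passed to the limit and obtained conditions for $(P)$ itself, with the optimal time governed by an averaged Hamiltonian. Both papers assume that $f(x,A)$ is convex and that the optimal $\dot x,\dot u,a$ have bounded variation. They also require a {\em relaxed} local minimizer, that is, one which keeps its cost and its optimality when $\ell$ is convexified in the velocities.

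The last requirement excludes some global minimizers, and the reason lies in the dynamics. A reaction is available only while $y$ is on the corresponding face of $C$. Velocities that need different faces can therefore be mixed only if some path visits those faces in a suitable order. Convexification ignores this restriction. The present paper takes it into account, with the following results.

\begin{itemize}
\item Theorem~\ref{main} gives necessary conditions for {\em every} intermediate local minimizer of $(P)$, without the three assumptions above. The Hamiltonian is identified pointwise in time, and the multipliers of the contact constraints carry sign conditions.
\item The same multipliers satisfy a {\em Weierstrass condition} in $(a,\xi,\dot y)$ jointly. It involves a positively homogeneous function on the tangent cone, which we call a {\em corrector}. All reactions are admitted at {\em regular} times, where the constraints on $u$ are inactive or transversal to the contact. At other times only a face of the normal cone is admitted.
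\item For regular times this condition is {\em sharp}: by Theorem~\ref{sharp}, every excess function that it allows occurs along a global minimizer of some problem $(P)$.
\item Correctors cannot in general be replaced by vectors. In the model of Section~\ref{S7}, which depends on a parameter $b\ge0$, one process satisfies the first-order conditions for all $b$. It is a relaxed minimizer, and obeys a maximum condition with adjoint vectors, only for $b\le1/\sqrt2$. It is optimal exactly for $b\le1$, which is also the range where the new condition holds.
\end{itemize}

Our assumptions are more restrictive than those of \cite{source,follow} in two respects. The running cost is continuously differentiable, with quadratic growth bounds. In place of positive linear independence we use Janin's constant rank condition \cite{janin}; neither of these implies the other. Constant rank covers all polyhedra, as well as the full rank case in which \cite[Theorem~7.2]{source} obtains its enhanced nontriviality condition.

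Several ideas are borrowed. The insertion of time intervals is the $v$-change of time of Dubovitskii and Milyutin, used in the finite-dimensional form of Dmitruk and Osmolovskii \cite{do}. Sign conditions expressed through a critical cone go back to Mignot \cite{mignot}. Brokate and Christof \cite{bc} proved such conditions for the scalar sweeping process, along with their equivalence to Bouligand stationarity, a question we do not address. The Weierstrass condition below plays the role that quasiconvexity has for multiple integrals \cite{meyers}. Correctors are constructed like Ma\~n\'e's action potential \cite{mane} and resemble subsolutions of stratified Hamilton--Jacobi equations \cite{barles}.

Section~\ref{S2} lists the assumptions and tools. Section~\ref{S3} builds variations that preserve contact, and Section~\ref{S4} introduces tangent processes and correctors. The main theorem is proved in Section~\ref{S5}. Section~\ref{S6} treats special cases and sharpness, Section~\ref{S7} solves the motion model, and Section~\ref{S8} lists open questions.

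\section{Preliminaries and Standing Assumptions}\label{S2}

We write $T_\Omega$, $N_\Omega$, and $\partial$ for the tangent cone, the limiting normal cone, and the limiting subdifferential; see \cite{rw}. The polar of a cone $D$ is $D^\circ$, and $^*$ denotes transposition. For $y\in C$ put $I(y):=\{i\mid g_i(y)=0\}$. If $\mu=(\mu_1,\dots,\mu_k)$ consists of nonnegative measures, then $|\mu|:=\sum_j\mu_j$, and $\|\mu\|$ is the total mass of $|\mu|$. The following assumptions hold throughout.

\medskip
{\bf(H1)} The set $A$ is a nonempty compact subset of a Euclidean space, and $f$, $\nabla_xf$ are continuous on $\R^n\times A$.

{\bf(H2)} The functions $g_i$ are $C^2$. For each $y\in C$ and $I\subset I(y)$, the family $\{\nabla g_i\}_{i\in I}$ has constant rank on a neighborhood of $y$.

{\bf(H3)} The functions $\nu_j$ are $C^1$, the set $\Xi\subset\R^{n+1}$ is closed, and $\varphi$ is locally Lipschitzian.

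{\bf(H4)} The function $\ell$ and its first derivatives in $(t,x,u,\dot x,\dot u)$ are continuous. For $(t,x,u)$ in any bounded set there is a constant $c$ with
\[
|\ell|+|\nabla_{t,x,u}\ell|\le c\big(1+|\dot x|^2+|\dot u|^2\big),\qquad|\nabla_{\dot x,\dot u}\ell|\le c\big(1+|\dot x|+|\dot u|\big).
\]

The next notion is the one in \cite[Definition~4.3(i)]{source}. Beyond the terminal time, $x$ and $u$ are extended by their final values and $a$ by a fixed constant.

\begin{definition}
A feasible process $\oz=(\ox,\ou,\oa,\oT)$ is an {\sc intermediate local minimizer} (i.l.m.) if there is $\ve>0$ such that $J[\oz]\le J[z]$ for all feasible $z=(x,u,a,T)$ with
\[
\|(x,u)-(\ox,\ou)\|_{W^{1,2}(0,\oT)}+\|a-\oa\|_{L^2(0,\oT)}+|T-\oT|<\ve.
\]
\end{definition}

A {\em deformation} is a $C^2$ mapping $R\colon\R\times\R^n\to\R^n$ with $R(0,y)=y$. Its {\em field} is $V(y):=\partial_\ve R(0,y)$. We record two standard consequences of constant rank.

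\begin{proposition}\label{geom}
{\bf(i)} Given $y_0\in C$ and $d\in\R^n$, there is a deformation $R_d$, with field $V_d$, such that $V_d(y_0)=d$ and
\[
g_i\big(R_d(\ve,y)\big)=g_i(y)\ \text{ near }(0,y_0)\quad\text{whenever }i\in I(y_0)\text{ and }\la\nabla g_i(y_0),d\ra=0.
\]
{\bf(ii)} For $y\in C$ we have $T_C(y)=\{d\mid\la\nabla g_i(y),d\ra\ge0,\ i\in I(y)\}$ and
\begin{equation}\label{nc}
N_C(y)=T_C(y)^\circ=\big\{-\nabla g(y)^*\eta\ \big|\ \eta\in\R^m_+,\ \eta_i=0\text{ for }i\notin I(y)\big\}.
\end{equation}
For $y$ in a compact set, the vector $\eta$ representing $\xi\in N_C(y)$ can be chosen as a Borel function of $(y,\xi)$ with $|\eta|\le c|\xi|$.
\end{proposition}

\begin{proof}
(i) Among the functions $g_i$ in question, choose a maximal subfamily $G$ with linearly independent gradients at $y_0$. Choose a linear mapping $Q$ such that $\Phi:=(G,Q)$ is a local $C^2$ diffeomorphism. By (H2), each of these $g_i$ is locally a function of $G$. Put $R_d(\ve,y):=\Phi^{-1}(\Phi(y)+\ve(0,Qd))$ near $(0,y_0)$, and extend it by multiplying $R_d(\ve,y)-y$ by a cutoff function. Since $\nabla\Phi(y_0)d=(0,Qd)$, we get $V_d(y_0)=d$.

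(ii) If $d$ satisfies the linearized inequalities at $y$, then $R_d(\ve,y)\in C$ for small $\ve\ge0$. This gives the formula for $T_C(y)$, and Farkas' lemma gives the second equality in \eqref{nc}. By Carath\'eodory's theorem, each $\xi\in T_C(y)^\circ$ is represented by an active family with independent gradients; take the first such family in a fixed order. By (H2), the points of $C$ where a given family is active and independent form a closed set. This yields the bound on $\eta$. The bound shows that $y\mapsto T_C(y)^\circ$ has closed graph, so this mapping equals $N_C$.
\end{proof}

The only optimality result we use is finite-dimensional. It is the Lagrange multiplier rule for Lipschitzian programs \cite[Section~5.6]{vinter}, combined with the formula for subgradients of a maximum of smooth functions \cite[Theorem~10.31]{rw}.

\begin{proposition}\label{rule}
Let $F(\theta)\in\R$ and $e(\theta)\in\R^{n+1}$ be $C^1$ near the origin of a Euclidean space. Let $G(\theta,s)\in\R^k$ and $\nabla_\theta G(\theta,s)$ be continuous, where $s$ ranges over a compact interval $\Delta$. Suppose that $\theta=0$ locally minimizes $\varphi(e(\theta))+F(\theta)$ subject to $\theta\ge0$, $e(\theta)\in\Xi$, and $G(\theta,\cdot)\le0$. Then there are $\lm\ge0$, $\zeta\in\lm\partial\varphi(e(0))+N_\Xi(e(0))$, and nonnegative measures $\hat\mu_j$ supported on $\{s\mid G_j(0,s)=0\}$ such that $\lm+|\zeta|+\|\hat\mu\|=1$ and, componentwise,
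\begin{equation}\label{FJ}
\lm\nabla F(0)+\nabla e(0)^*\zeta+\int_\Delta\nabla_\theta G(0,s)^*d\hat\mu(s)\ge0.
\end{equation}
\end{proposition}

\section{Variations of Constrained Sweeping Dynamics}\label{S3}

Fix a feasible process $\oz$ with relative position $\oy$ and reaction $\oxi$. Using Proposition~\ref{geom}(ii), fix $\bar\eta\in L^2([0,\oT];\R^m_+)$ with
\begin{equation}\label{eta}
\oxi(t)=-\nabla g(\oy(t))^*\bar\eta(t),\qquad\bar\eta_i(t)\,g_i(\oy(t))=0\quad\text{a.e.}
\end{equation}
Let $Z_i:=\{t\mid g_i(\oy(t))=0\}$, and let $Z_i^+\subset Z_i$ be the closed support of the measure $\bar\eta_i\,dt$. Define
\begin{gather*}
D(t):=T_C(\oy(t)),\qquad L(t):=D(t)\cap(-D(t)),\\
K(t):=\big\{d\in D(t)\ \big|\ \la\nabla g_i(\oy(t)),d\ra=0\text{ whenever }t\in Z_i^+\big\}.
\end{gather*}
Since $g_i\circ\oy$ attains its minimum on $Z_i$, we have $\dot\oy(t)\in L(t)$ a.e. We also have $\oxi(t)\perp K(t)$ a.e. The {\em critical cone} is
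\[
\cK:=\big\{\omega\in W^{1,2}([0,\oT];\R^n)\ \big|\ \omega(t)\in K(t)\text{ for all }t\big\}.
\]
Equivalently, $\omega(t)\in D(t)$ for all $t$ and $\la\oxi(t),\omega(t)\ra=0$ a.e. Thus $\cK$ does not depend on the choice of $\bar\eta$.

\begin{definition}\label{elem}
Let $\psi\ge0$ be Lipschitzian on $[0,\oT]$, and let $R$ be a deformation with field $V$. The pair $(\psi,R)$ is {\sc elementary} if each index $i$ satisfies one of the following:

{\bf(a)} $\supp\psi\cap Z_i=\emptyset$;

{\bf(b)} $g_i(R(\ve,y))=g_i(y)$ on a neighborhood of $\{0\}\times\oy(\supp\psi)$;

{\bf(c)} $\supp\psi\cap Z_i^+=\emptyset$, and $\la\nabla g_i,V\ra>0$ on $\oy(\supp\psi)$.

\noindent The function $\psi V(\oy)$ is then called an {\sc elementary variation}.
\end{definition}

For an elementary pair, $V(\oy(t))\in K(t)$ on $\supp\psi$. Conversely, if $d\in K(\tau)$ and $R_d$ is constructed at $\oy(\tau)$, then $(\psi,R_d)$ is elementary whenever $\psi$ is supported close enough to $\tau$. The proof of the next result is a parametric version of the conformal decomposition of vectors in \cite{rock}.

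\begin{proposition}\label{dense}
Finite sums of elementary variations are dense in $\cK$ in the $W^{1,2}$-norm.
\end{proposition}

\begin{proof}
Fix $y_0=\oy(t_0)$. The {\em pattern} of a vector $d$ at $y$ is the list of signs of $\la\nabla g_i(y),d\ra$, $i\in I(y_0)$. One pattern {\em dominates} another if the second is obtained from the first by replacing some entries, possibly none, by zeros. For each nonzero pattern occurring at $y_0$, choose a vector with this pattern and apply Proposition~\ref{geom}(i). Denote the resulting fields by $V_1,\dots,V_r$. Do the same for a basis of $L(t_0)$ and for its negatives, and call these fields neutral.

On a small open neighborhood $O$ of $y_0$, the constraints outside $I(y_0)$ are inactive, the identities of Proposition~\ref{geom}(i) hold for small $\ve$, and each field keeps its pattern. By (H2), the neutral fields span the space of vectors with zero pattern at each $y\in O$. We may also assume that every nonzero pattern at $y\in O$ dominates the pattern of some $V_l$. Indeed, suppose that a nonzero pattern occurs at a sequence of points tending to $y_0$. Realize it there by unit vectors orthogonal to the neutral fields. A cluster point of these vectors is a unit vector orthogonal to $L(t_0)$, so its pattern at $y_0$ is nonzero, and it is dominated by the given one.

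Let $\omega\in\cK$. By a Lipschitzian partition of unity, we may assume that $\oy(\supp\omega)\subset O$. With all fields and gradients evaluated at $\oy(t)$, put $\omega_0:=\omega$ and
\[
\psi_l:=\Big(\min\Big\{\frac{\la\nabla g_i,\omega_{l-1}\ra}{\la\nabla g_i,V_l\ra}\ \Big|\ i\in I(y_0),\ \la\nabla g_i,V_l\ra\ne0\Big\}\Big)^+,\qquad\omega_l:=\omega_{l-1}-\psi_lV_l
\]
for $l=1,\dots,r$. These functions, extended by zero outside $\supp\omega$, belong to $W^{1,2}$. At each $t$, the pattern of $\omega_{l-1}$ dominates that of $\omega_l$, and the pattern of $\omega_l$ does not dominate that of $V_l$. Hence the pattern of $\omega_r$ dominates none of the patterns of $V_1,\dots,V_r$, and so it is zero. Therefore $\omega_r$ is a combination of neutral fields with nonnegative $W^{1,2}$ coefficients. Where $\psi_l>0$, the pattern of $\omega$ dominates that of $V_l$, which gives $V_l(\oy(t))\in K(t)$.

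We have written $\omega$ as a finite sum of terms $\psi V(\oy)$ with $0\le\psi\in W^{1,2}$ and $V(\oy(t))\in K(t)$ on $\{\psi>0\}$. Interpolating $(\psi-\ve)^+$ on fine meshes, we approximate $\psi$ in $W^{1,2}$ by nonnegative Lipschitzian functions with compact support in $\{\psi>0\}$. The resulting pairs are elementary. Indices outside $I(y_0)$ and negative entries of the pattern of $V$ satisfy (a), zero entries satisfy (b), and positive entries satisfy (c).
\end{proof}

\section{Tangent Processes and Correctors}\label{S4}

Over a short time, the relative position moves in a set close to the tangent cone. This section describes such motions. Let $D\subset\R^n$ be a polyhedral convex cone, let $L:=D\cap(-D)$, and let $N\subset D^\circ$ be a closed convex cone. Let $E\colon A\times N\times\R^n\to\R$ be continuous.

\begin{definition}\label{tangent}
{\bf(i)} A {\sc tangent process} for $(D,N)$ consists of points $d_0,\dots,d_r\in D$, durations $\alpha_l>0$, and triples $(a_l,\xi_l,w_l)\in A\times N\times\R^n$ such that
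\[
d_l=d_{l-1}+\alpha_lw_l,\qquad\la\xi_l,d_{l-1}\ra=\la\xi_l,d_l\ra=0,\qquad l=1,\dots,r.
\]
Its {\sc excess} is $\sum_l\alpha_lE(a_l,\xi_l,w_l)$.

{\bf(ii)} A {\sc corrector} of $E$ on $(D,N)$ is a positively homogeneous Lipschitzian function $S\colon D\to\R$, invariant under translations by $L$, such that
\begin{equation}\label{corr}
S(d+w)-S(d)\le E(a,\xi,w)\quad\text{whenever }a\in A,\ \xi\in N,\ \text{ and }\ d,\,d+w\in D\cap\xi^\perp.
\end{equation}
\end{definition}

The orthogonality in (i) says that $\xi_l$ is normal to $D$ along the segment $[d_{l-1},d_l]$.

\begin{proposition}\label{dual}
{\bf(i)} The function $E$ has a corrector if and only if every tangent process with $d_0=0$ and $d_r\in L$ has nonnegative excess.

{\bf(ii)} Suppose that for some $(\oa,\oxi,\bar w)\in A\times N\times L$ we have
\begin{equation}\label{base}
E(\oa,\oxi,\bar w)=0,\qquad\nabla_wE(\oa,\oxi,\bar w)=0.
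\end{equation}
Then every corrector vanishes on $D\cap\oxi^\perp$.
\end{proposition}

\begin{proof}
(i) If $S$ is a corrector, homogeneity gives $S(d_l)-S(d_{l-1})\le\alpha_lE(a_l,\xi_l,w_l)$. Summing these inequalities proves necessity, because $S=0$ on $L$.

Conversely, let $S(d)$ be the infimum of the excess over the tangent processes with $d_0\in L$ and $d_r=d$. Translations by $L$ preserve tangent processes and their excess, since $N\perp L$. Multiplying all $d_l$ and $\alpha_l$ by a positive number multiplies the excess by that number. Thus $S$ is invariant and homogeneous, and $S(0)\ge0$ by the hypothesis. Resting at the origin for a short time shows that $S(0)=0$. Any two points of $D$ can be joined at unit speed with zero reaction, so
\[
S(d')\le S(d)+c|d'-d|,\qquad c:=\max\big\{|E(a,0,w)|\ \big|\ a\in A,\ |w|\le1\big\}.
\]
Hence $S$ is finite and Lipschitzian. Appending one segment of duration one gives \eqref{corr}.

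(ii) Let $d\in D\cap\oxi^\perp$ and $\ve>0$. Apply \eqref{corr} to the segment from $0$ to $\bar w+\ve d$ and to the segment from $\ve d$ to $\bar w$. This gives $\pm\ve S(d)\le E(\oa,\oxi,\bar w\pm\ve d)=o(\ve)$.
\end{proof}

\section{Necessary Optimality Conditions}\label{S5}

We keep the notation of Section~\ref{S3}. A time $t$ is {\em regular} if
\begin{equation}\label{reg}
\text{there is }d\in L(t)\text{ with }\la\nabla\nu_j(\ou(t)),d\ra>0\text{ for all }j\text{ such that }\nu_j(\ou(t))=0.
\end{equation}
This holds if no $\nu_j$ is active, and also if the active gradients $\nabla g_i$ and $\nabla\nu_j$ are jointly linearly independent. Put
\[
N(t):=N_C(\oy(t))\ \text{ if $t$ is regular},\qquad N(t):=N_C(\oy(t))\cap K(t)^\perp\ \text{ otherwise}.
\]
In both cases $\oxi(t)\in N(t)$ for a.e.\ $t$. The symbols $\ell_t,\ell_x,\ell_u,\ell_{\dot x},\ell_{\dot u},f_x,\nabla\nu$ denote derivatives evaluated along $\oz$, and $B(t):=\sum_i\bar\eta_i(t)\nabla^2g_i(\oy(t))$. Given $\lm\ge0$ and an arc $p(\cdot)$, define
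\begin{equation}\label{qL}
q(t):=\lm\ell_{\dot u}(t),\qquad\Lambda(t):=\lm\big(\ell_{\dot x}(t)+\ell_{\dot u}(t)\big)-p(t),
\end{equation}
and, with $X:=-f(\ox(t),a)-\xi$,
\begin{equation}\label{ham}
H(t,a,\xi,w):=\la p(t),X\ra-\la q(t),w\ra-\lm\ell\big(t,\ox(t),\ou(t),a,X,X-w\big).
\end{equation}
The arcs $p$ and $q$ correspond to $p^x+p^u$ and $p^u$ in \cite{source}, and $\Lambda$ has the same meaning as there.

\begin{theorem}\label{main}
Let $\oz$ be an i.l.m.\ for $(P)$ under {\rm(H1)--(H4)}. Then there exist $\lm\ge0$, an arc $p\colon[0,\oT]\to\R^n$ of bounded variation, an absolutely continuous function $h$, and finite nonnegative measures $\mu_j$ supported on $\{t\mid\nu_j(\ou(t))=0\}$ for which the following hold.

\smallskip\noindent{\sc Nontriviality condition}:
\begin{equation}\label{nontr}
\lm+|p(\oT)|+\|\mu\|>0.
\end{equation}
{\sc Adjoint equation}: for all $t\in[0,\oT]$,
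\begin{equation}\label{adj}
p(t)=p(\oT)-\int_t^{\oT}\big[\lm(\ell_x+\ell_u)-f_x^*\Lambda\big]ds-\int_{(t,\oT]}\nabla\nu^*d\mu.
\end{equation}
{\sc Adjoint inequality}: for all $\omega\in\cK$,
\begin{equation}\label{ineq}
\Gamma(\omega):=\int_0^{\oT}\big[\la B\Lambda-\lm\ell_u,\omega\ra-\la q,\dot\omega\ra\big]dt-\int_{[0,\oT]}\la\omega,\nabla\nu^*d\mu\ra\ge0.
\end{equation}
{\sc Hamiltonian identity}: for a.e.\ $t$,
\begin{equation}\label{hid}
H\big(t,\oa(t),\oxi(t),\dot\oy(t)\big)=h(t),\qquad\dot h(t)=-\lm\ell_t(t).
\end{equation}
{\sc Transversality condition}:
\begin{equation}\label{trans}
\big(-p(\oT),h(\oT)\big)\in\lm\partial\varphi\big(\ox(\oT),\oT\big)+N_\Xi\big(\ox(\oT),\oT\big).
\end{equation}
{\sc Weierstrass condition}: for a.e.\ $t$, the excess function $E_t:=h(t)-H(t,\cdot)$ has a corrector $S_t$ on $(D(t),N(t))$, which vanishes on $D(t)\cap\oxi(t)^\perp$. Thus
\begin{equation}\label{weier}
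H(t,a,\xi,w)-\big[S_t(d+w)-S_t(d)\big]\le H\big(t,\oa(t),\oxi(t),\dot\oy(t)\big)
\end{equation}
whenever $a\in A$, $\xi\in N(t)$, and $d,\,d+w\in D(t)\cap\xi^\perp$.

\smallskip\noindent{\sc Sign and complementarity conditions}: for a.e.\ $t$,
\begin{equation}\label{sign}
\Lambda(t)\in N(t)^\circ,\qquad\la\Lambda(t),\oxi(t)\ra=0.
\end{equation}
If every $t\in[0,\oT]$ is regular, then we also have the {\sc enhanced nontriviality condition} $\lm+|p(\oT)|>0$.
\end{theorem}

\begin{proof}
We embed $\oz$ in smooth finite-dimensional families of sweeping trajectories, apply Proposition~\ref{rule}, and then enlarge the families.

\smallskip\noindent{\bf Step 1:} {\it Normalized multipliers and their limits.}
Let $\mathcal M$ be the set of triples $\fm=(\lm,\zeta,\mu)$, where $\lm$ and $\mu$ are as in the first sentence of the conclusion, $\zeta=(\zeta_x,\zeta_T)$ belongs to the right-hand side of \eqref{trans}, and $\lm+|\zeta|+\|\mu\|=1$. This set is sequentially compact when the measures carry the weak$^*$ topology. Each $\fm$ determines $p$ and $h$ through the linear equations \eqref{adj} and $\dot h=-\lm\ell_t$, with $p(\oT)=-\zeta_x$ and $h(\oT)=\zeta_T$. It then determines $q,\Lambda,H,E_t$, and $\Gamma$. By (H4), $\Gamma$ is a continuous linear functional on $W^{1,2}$.

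By variation of constants, $p(t)$ is a linear function of $(\lm,\zeta)$ minus $\int_{(t,\oT]}Y(t,s)\nabla\nu^*d\mu(s)$, where $Y$ is continuous and $Y(t,t)$ is the identity. In particular, the arcs $p$ are uniformly bounded over $\mathcal M$. Extended by zero to $s\le t$, the integrand is continuous except at $s=t$, where its columns jump by at most $c_\nu:=\max_{j,s}|\nabla\nu_j(\ou(s))|$. Hence $\fm^\iota\to\fm$ implies
\begin{equation}\label{lim}
\limsup_\iota|p^\iota(t)-p(t)|\le2c_\nu|\mu|(\{t\})\quad\text{for every }t.
\end{equation}
It follows that $p^\iota\to p$ a.e., and that $\Gamma^\iota(\omega)\to\Gamma(\omega)$ for each $\omega$. Clearly $h^\iota\to h$ uniformly. Moreover,
\begin{equation}\label{port}
\limsup_\iota|\mu^\iota|\big([t,t+\varrho_\iota]\big)\le|\mu|(\{t\})\quad\text{whenever }0\le\varrho_\iota\to0.
\end{equation}

\noindent{\bf Step 2:} {\it Constructing a finite-dimensional family.}
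A {\em needle} $\fn$ consists of a Lebesgue point $\tau\in(0,\oT)$ of $\ell_{\dot u}$ and a tangent process for $(D(\tau),N(\tau))$ with $d_0=0$ and $d_r\in L(\tau)$. With $X_l:=-f(\ox(\tau),a_l)-\xi_l$, put
\[
W(\fn,\fm):=\sum_l\alpha_lE_\tau(a_l,\xi_l,w_l),\qquad c(\fn):=c_\nu\Big(1+\sum_l\alpha_l|X_l|+\max_l|d_l|\Big).
\]
Fix needles $\fn_1,\dots,\fn_M$ with distinct times $\tau_1,\dots,\tau_M$. Call an elementary pair $(\psi,R)$ {\em compatible} if, for each regular $\tau_\kappa\in\supp\psi$, alternative (b) of Definition~\ref{elem} holds for all $i\in I(\oy(\tau_\kappa))$. Fix finitely many compatible pairs, finitely many functions $\beta\in C[0,\oT]$, and a small $\varrho>0$. The parameter $\theta$ has one component $\theta_\kappa$ for each needle, one component $\theta_\psi$ for each pair, and one component $\theta_\beta$ for each $\beta$.

Cut $[0,\oT]$ at each $\tau_\kappa$ and insert a closed interval $\Delta_\kappa$ made of consecutive {\em links} whose lengths are the durations $\alpha_1,\dots,\alpha_r$ of $\fn_\kappa$. Denote the enlarged interval by $\Delta=[0,\bar s]$ and the complement of the inserted intervals by $\Delta_0$. Let $\pi\colon\Delta\to[0,\oT]$ be the mapping that collapses each $\Delta_\kappa$ to $\tau_\kappa$ and has slope one elsewhere. Functions of $t$ are lifted to $\Delta$ by $\pi$, and a prime denotes differentiation in $s\in\Delta$.

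Put $(\hat a,\hat\eta):=(\oa,\bar\eta)$ on $\Delta_0$. On the $l$th link of $\Delta_\kappa$ put $(\hat a,\hat\eta):=(a_l,\eta_l)$, where $\eta_l$ represents $\xi_l$ at $\oy(\tau_\kappa)$ as in \eqref{nc}. Define a new time by
\[
t_\theta(s):=\int_0^s\rho_\theta,\qquad\rho_\theta:=1+\sum_\beta\theta_\beta\beta\ \text{ on }\Delta_0,\qquad\rho_\theta:=\theta_\kappa\ \text{ on }\Delta_\kappa.
\]
Let $y_\theta(s)$ be obtained by applying to $\oy(\pi(s))$, in a fixed order, the following mappings:
\begin{itemize}
\item $R(\theta_\psi\psi(\pi(s)),\cdot)$ for each chosen pair;
\item $R_{d_l}(\theta_\kappa\psi_l(s),\cdot)$ for each needle $\fn_\kappa$ and $l=1,\dots,r$. Here $R_{d_l}$ is constructed at $\oy(\tau_\kappa)$. The hat function $\psi_l$ rises linearly from $0$ to $1$ on link $l$ and returns linearly to $0$ on link $l+1$. For $l=r$, it returns to $0$ on the interval of length $\varrho$ that follows $\Delta_\kappa$.
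\end{itemize}
We have $y_\theta'=\rho_\theta w_\theta$, where $w_\theta$ is defined as follows. On $\Delta_0$, divide $y'_\theta$ by $\rho_\theta$. On $\Delta_\kappa$, only the amplitudes $\theta_\kappa\psi_l$ depend on $s$, so the chain rule displays $\theta_\kappa$ as a factor of $y'_\theta$, and $w_\theta$ is the other factor. At $\theta=0$, the function $w_\theta$ equals $\dot\oy$ on $\Delta_0$ and equals $(d_l-d_{l-1})/\alpha_l=w_l$ on link $l$. Finally, solve
\[
x_\theta'=\rho_\theta X_\theta,\qquad X_\theta:=-f(x_\theta,\hat a)+\nabla g(y_\theta)^*\hat\eta,\qquad x_\theta(0)=\ox(0),
\]
and put
\[
u_\theta:=x_\theta-y_\theta,\qquad e(\theta):=\big(x_\theta(\bar s),t_\theta(\bar s)\big),\qquad F(\theta):=\int_\Delta\rho_\theta\,\ell\big(t_\theta,x_\theta,u_\theta,\hat a,X_\theta,X_\theta-w_\theta\big)\,ds.
\]
At $\theta=0$ the solution is $\ox\circ\pi$, and the construction makes sense for small $\theta$ of either sign. By differentiable dependence for Carath\'eodory equations, $\theta\mapsto(t_\theta,x_\theta,u_\theta)$ is $C^1$ in the uniform norm. Since deformations are $C^2$, the functions $X_\theta(s)$ and $w_\theta(s)$ are $C^1$ in $\theta$. They and their $\theta$-derivatives are bounded by a multiple of $1+|\hat\eta|+|(\oy\circ\pi)'|\in L^2$. Thus $F$ is $C^1$ by (H4) and dominated convergence.

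\smallskip\noindent{\bf Step 3:} {\it Verifying the sweeping inclusion.}
Let $\theta\ge0$ be small, and fix $i$. At a given $s$, each mapping in the composition either preserves $g_i$, increases it, or acts in a region where $g_i>0$. Hence $y_\theta(s)\in C$.

We claim that $\hat\eta_i\,g_i(y_\theta)=0$ a.e. For a.e.\ $s\in\Delta_0$ with $\hat\eta_i(s)>0$ we have $\pi(s)\in Z_i^+$, so each chosen pair acting at $s$ satisfies (b). The only needle deformations acting on $\Delta_0$ are the mappings $R_{d_r}$. They preserve all constraints active at their needle times, because $d_r\in L(\tau_\kappa)$, and no other constraint is active near these times.

Now let $s$ lie in link $l$ of $\Delta_\kappa$, and let $\hat\eta_i(s)>0$. Since $\xi_l$ is orthogonal to $d_{l-1},d_l\in D(\tau_\kappa)$, so is $\nabla g_i(\oy(\tau_\kappa))$. Hence the needle deformations acting on this link preserve $g_i$. Consider a chosen pair with $\tau_\kappa\in\supp\psi$. If $\tau_\kappa$ is regular, the pair satisfies (b) by compatibility. Otherwise $\xi_l$ is orthogonal to $V(\oy(\tau_\kappa))\in K(\tau_\kappa)$, which forces $\la\nabla g_i,V\ra=0$ at $\oy(\tau_\kappa)$ and again leaves only (b). This proves the claim.

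By \eqref{nc} we now have $-X_\theta\in N_C(y_\theta)+f(x_\theta,\hat a)$ a.e. If $\theta_\kappa=0$, then $t_\theta,x_\theta,y_\theta$ are constant on $\Delta_\kappa$. Passing to the time $t=t_\theta(s)$ therefore gives a solution of the inclusion in \eqref{dyn} on $[0,t_\theta(\bar s)]$, with $\dot x=X_\theta$ and $\dot y=w_\theta$.

These solutions converge to $\oz$ in the sense of the i.l.m.\ definition as $\theta\to0$. Indeed, the states converge uniformly. The inserted intervals have total duration $O(|\theta|)$ and carry bounded velocities. On $\Delta_0$ we have $(X_\theta,w_\theta)\to(\dot\ox,\dot\oy)$ in $L^2$. On the image of $\Delta_0$, the change of time $\pi\circ t_\theta^{-1}$ tends uniformly to the identity with slopes tending uniformly to one. Composition with it converges strongly to the identity on $L^2$, as is seen by approximation with continuous functions.

Consequently, $\theta=0$ solves the problem of Proposition~\ref{rule} with $G(\theta,s):=\nu(u_\theta(s))$. Let $(\lm,\zeta,\hat\mu)$ be its multipliers, and let $\mu$ be the image of $\hat\mu$ under $\pi$. Then $\fm=(\lm,\zeta,\mu)\in\mathcal M$.

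\smallskip\noindent{\bf Step 4:} {\it Calculating the first variation.}
Fix one component of $\theta$. Denote the corresponding partial derivatives at $\theta=0$ by $\delta$, and put $\omega:=\delta y$. Let $\hat X$ and $\hat\ell$ be the values at $\theta=0$ of $X_\theta$ and of the running cost in $F$. On $\Delta_0$ we have
\[
\delta X=-f_x\delta x+B\omega,\qquad\delta w=\omega'-\delta\rho\,\dot\oy,\qquad\delta x'=\delta\rho\,\hat X+\delta X,
\]
while $\delta x'=\delta\rho\,\hat X$ on the inserted intervals. Furthermore,
\[
\delta F=\int_\Delta\delta\rho\,\hat\ell\,ds+\int_{\Delta_0}\big[\ell_t\delta t+\la\ell_x+\ell_u,\delta x\ra-\la\ell_u,\omega\ra+\la\ell_{\dot x}+\ell_{\dot u},\delta X\ra-\la\ell_{\dot u},\delta w\ra\big]ds.
\]
Define $\hat p$ on $\Delta$ by \eqref{adj} with $\hat p(\bar s)=-\zeta_x$, using $\hat\mu$ in place of $\mu$ and restricting the Lebesgue integral to $\Delta_0$. Then $\hat p=p\circ\pi$ on $\Delta_0$, and $|\hat p-p(\tau_\kappa)|\le c_\nu|\mu|(\{\tau_\kappa\})$ on $\Delta_\kappa$. Integration by parts gives
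\begin{gather*}
\zeta_T\delta t(\bar s)+\lm\int_{\Delta_0}\ell_t\,\delta t\,ds=\int_\Delta h\,\delta\rho\,ds,\\
\la\zeta_x,\delta x(\bar s)\ra+\int_{\Delta_0}\la\lm(\ell_x+\ell_u)-f_x^*\Lambda,\delta x\ra\,ds+\int_\Delta\la\delta x,\nabla\nu^*d\hat\mu\ra=-\int_\Delta\la\hat p,\delta x'\ra\,ds.
\end{gather*}
Substituting these identities into \eqref{FJ} and using $\delta u=\delta x-\omega$, we obtain
\begin{equation}\label{var}
\begin{aligned}
0\le{}&\int_\Delta\delta\rho\,\big[h+\lm\hat\ell-\la\hat p,\hat X\ra\big]ds-\int_\Delta\la\omega,\nabla\nu^*d\hat\mu\ra\\
&+\int_{\Delta_0}\big[\delta\rho\,\la q,\dot\oy\ra+\la B\Lambda-\lm\ell_u,\omega\ra-\la q,\omega'\ra\big]ds.
\end{aligned}
\end{equation}
For the component $\theta_\psi$ we have $\delta\rho=0$ and $\omega=\psi V(\oy)$. For $\theta_\beta$ we have $\omega=0$, while $\delta\rho$ equals $\beta$ on $\Delta_0$ and zero elsewhere. In these two cases \eqref{var} becomes
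\begin{equation}\label{two}
\Gamma\big(\psi V(\oy)\big)\ge0,\qquad\int_0^{\oT}\beta\,\big[h-H(t,\oa,\oxi,\dot\oy)\big]dt\ge0.
\end{equation}
For $\theta_\kappa$, the function $\delta\rho$ is the indicator of $\Delta_\kappa$. The function $\omega$ traces the polygon $d_0,\dots,d_r$ on $\Delta_\kappa$, equals $\psi_rV_{d_r}(\oy)$ on the following interval of length $\varrho$, and vanishes elsewhere. Since $\tau_\kappa$ is a Lebesgue point of $\ell_{\dot u}$, the last integral in \eqref{var} equals
\[
\la q(\tau_\kappa),d_r\ra+o(1)=\sum_l\alpha_l\la q(\tau_\kappa),w_l\ra+o(1)\quad\text{as }\varrho\downarrow0,
\]
uniformly over $\mathcal M$. Replacing $\hat p$ by $p(\tau_\kappa)$ in the first integral and estimating the second one, we get
\begin{equation}\label{needle}
W(\fn_\kappa,\fm)\ge-c(\fn_\kappa)\,|\mu|\big([\tau_\kappa,\tau_\kappa+\varrho]\big)-o(1).
\end{equation}
The term $o(1)$ does not depend on the chosen pairs or on the functions $\beta$.

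\smallskip\noindent{\bf Step 5:} {\it Removing the compatibility restriction.}
Keep the needles fixed. Take a sequence of compatible pairs whose variations are $W^{1,2}$-dense among all compatible ones, and a sequence of functions $\beta$ dense in $C[0,\oT]$. Apply Steps~2--4 to longer and longer initial parts of these sequences with $\varrho\downarrow0$, and pass to a convergent subsequence of multipliers. By Step~1 and \eqref{two}, the limit $\fm^M\in\mathcal M$ satisfies \eqref{hid}, and its functional $\Gamma$ is nonnegative on all compatible variations. By \eqref{lim}, \eqref{port}, and \eqref{needle},
\begin{equation}\label{needleM}
W(\fn_\kappa,\fm^M)\ge-3c(\fn_\kappa)\,|\mu^M|(\{\tau_\kappa\}),\qquad\kappa=1,\dots,M.
\end{equation}

Let $\tau=\tau_\kappa$ be regular. Let $\chi_\ve$ equal one on $[\tau-\ve,\tau+\ve]$, vanish outside $[\tau-2\ve,\tau+2\ve]$, and be linear in between. For any $\omega\in W^{1,2}$, the integral $\int\la q,\omega\ra\dot\chi_\ve\,dt$ is the difference of two averages that both tend to $\la q(\tau),\omega(\tau)\ra$. Dominated convergence in the other terms gives
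\begin{equation}\label{cut}
\lim_{\ve\downarrow0}\Gamma(\chi_\ve\omega)=-\sum_j\la\nabla\nu_j(\ou(\tau)),\omega(\tau)\ra\,\mu^M_j(\{\tau\}).
\end{equation}
Take $d$ from \eqref{reg}. The pair $(\chi_\ve,R_d)$ is elementary and compatible for small $\ve$, so the limit in \eqref{cut} is nonnegative for $\omega=V_d(\oy)$. This forces $\mu^M(\{\tau\})=0$. Hence the limit in \eqref{cut} is zero for every $\omega$.

An arbitrary elementary pair becomes compatible when $\psi$ is multiplied by $1-\chi_\ve$ at each regular needle time. By what has just been proved, the resulting change in $\Gamma$ tends to zero with $\ve$. Thus $\Gamma\ge0$ on all elementary variations, and $\fm^M$ satisfies \eqref{ineq} by Proposition~\ref{dense}.

\smallskip\noindent{\bf Step 6:} {\it Passing to all needles.}
Identify a needle with the point $\big(\tau,\ell_{\dot u}(\tau),(\alpha_l,a_l,\xi_l,w_l)_{l\le r}\big)$ of a countable disjoint union of Euclidean spaces, and fix a countable base of open sets. Call a basic set {\em rich} if the needles in it have infinitely many different times. Choose inductively one needle in each rich set, so that the chosen needles $\fn_1,\fn_2,\dots$ have distinct times. The times of the needles lying in at least one basic set that is not rich form a countable set $\Theta$. Every needle whose time is outside $\Theta$ is a limit of chosen needles.

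Apply Step~5 to $\fn_1,\dots,\fn_M$, and let $\fm$ be a cluster point of $\fm^M$ as $M\to\infty$. By Step~1, it satisfies \eqref{adj}--\eqref{trans}. From \eqref{lim}, \eqref{port}, and \eqref{needleM} we get
\[
W(\fn_\kappa,\fm)\ge-5c(\fn_\kappa)\,|\mu|(\{\tau_\kappa\})\quad\text{for all }\kappa.
\]
Let $\fn$ be a needle whose time $\tau$ is neither in $\Theta$ nor an atom of $|\mu|$, and approximate it by chosen needles. Along the approximating sequence, $c(\fn_\kappa)$ is bounded and $|\mu|(\{\tau_\kappa\})\to0$. The arc $p$ is continuous at $\tau$, and $\ell_{\dot u}(\tau_\kappa)\to\ell_{\dot u}(\tau)$ by the choice of coordinates. Hence $W(\fn,\fm)\ge0$.

Proposition~\ref{dual}(i) now gives a corrector $S_t$ for a.e.\ $t$. By \eqref{hid} and the definition of $q$, the function $E_t$ satisfies \eqref{base} at $(\oa(t),\oxi(t),\dot\oy(t))$. So $S_t$ vanishes on $D(t)\cap\oxi(t)^\perp$, and the Weierstrass condition is proved. Taking $d=0$, $w=\dot\oy(t)$, and $a=\oa(t)$ in \eqref{weier} shows that $\oxi(t)$ maximizes $H(t,\oa(t),\cdot,\dot\oy(t))$ on the convex cone $N(t)$. The gradient of this function at $\oxi(t)$ is $\Lambda(t)$, which gives \eqref{sign}.

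\smallskip\noindent{\bf Step 7:} {\it Nontriviality.}
If \eqref{nontr} fails, then $p=0$ by \eqref{adj} and $h=0$ by \eqref{hid}. Thus $\zeta=0$, contrary to $\fm\in\mathcal M$.

Suppose finally that all times are regular, $\lm=0$, and $p(\oT)=0$. Then $q=0$ and $\Lambda=-p$. Given $t_0$, take $d$ from \eqref{reg} and test \eqref{ineq} with $\psi V_d(\oy)$, where $\psi\ge0$ is supported near $t_0$. This gives $|\mu|\le c|B||p|\,dt$ near $t_0$, and hence on $[0,\oT]$ by compactness. Now \eqref{adj} yields $|p(t)|\le c'\int_t^{\oT}(1+|B|)|p|\,ds$. Gronwall's lemma gives $p=0$, and then $\mu=0$, which contradicts \eqref{nontr}.
\end{proof}

\begin{remark}
(i) If $u(0)$ is prescribed, as in \cite{follow}, then \eqref{nontr}--\eqref{sign} remain valid with \eqref{ineq} restricted to $\omega(0)=0$. It suffices to use pairs with $0\notin\supp\psi$. For such $\omega$, the proof of Proposition~\ref{dense} produces only these pairs.

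(ii) At irregular times, $N(t)$ cannot in general be replaced by $N_C(\oy(t))$. Take $C=\R_+$, $\nu(u)=u$, $f=\ell=0$, $x_0=0$, $\varphi=-x$, and $\Xi=\R\times\{1\}$. Every feasible $x$ vanishes, so $\ox=\ou=0$ is optimal. Testing \eqref{ineq} with $\omega=1$ gives $\mu=0$. Then $p\equiv\lm>0$, and $\Lambda=-\lm\notin N_C(0)^\circ$.
\end{remark}

\section{Special Cases and Sharpness of the Weierstrass Condition}\label{S6}

We first rewrite \eqref{ineq} with one multiplier for each contact constraint.

\begin{corollary}\label{licq}
In Theorem~{\rm\ref{main}}, suppose that the active gradients $\nabla g_i(\oy(t))$ are linearly independent for every $t$. Then there are $\gamma_i\in W^{1,2}(0,\oT)^*$ such that
\[
\Gamma(\omega)=\sum_{i=1}^m\gamma_i\big(\la\nabla g_i(\oy),\omega\ra\big)\quad\text{for all }\omega\in W^{1,2}.
\]
Each $\gamma_i$ is supported on $Z_i$ and is a nonnegative Radon measure on $[0,\oT]\setminus Z_i^+$. For a.e.\ regular $t\in Z_i$, we have $\la\nabla g_i(\oy(t)),\Lambda(t)\ra\ge0$, with equality if $\bar\eta_i(t)>0$.
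\end{corollary}

\begin{proof}
Local dual bases and a partition of unity give $e_i\in W^{1,2}([0,\oT];\R^n)$ with $\la\nabla g_l(\oy),e_i\ra=\delta_{il}$ on $Z_l$. Put $\gamma_i(\psi):=\Gamma(\psi e_i)$. The function $\omega-\sum_i\la\nabla g_i(\oy),\omega\ra e_i$ and its negative belong to $\cK$, so $\Gamma$ vanishes on it. If $\psi\ge0$ on $Z_i$ and $\psi=0$ on $Z_i^+$, then $\psi e_i\in\cK$, and hence $\gamma_i(\psi)\ge0$. This gives the assertions on support and sign. The last assertion restates \eqref{sign}.
\end{proof}

For comparison, at a contact with zero reaction the discrete conditions of \cite[Theorem~7.2]{source} allow either $\gamma_i$ or $\la\nabla g_i,\Lambda\ra$ to be negative when the other vanishes.

Next we identify cases in which \eqref{weier} is a maximum condition of the usual kind.

\begin{corollary}\label{linear}
In Theorem~{\rm\ref{main}}, the following hold for a.e.\ $t$.

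{\bf(i)} If $\oxi(t)=0$, then $S_t=0$.

{\bf(ii)} If $D(t)$ is a half-space with inner normal $\mathbf n$, then for some $\sigma\in\R$ the triple $(\oa(t),\oxi(t),\dot\oy(t))$ maximizes $H(t,a,\xi,w)-\sigma\la\mathbf n,w\ra$ over all $(a,\xi,w)\in A\times N(t)\times\R^n$ with $\la\xi,w\ra=0$.

{\bf(iii)} Suppose that the set
\[
\big\{(X,v,r)\ \big|\ X\in-f(\ox(t),a)-N(t)\text{ and }r\ge\ell(t,\ox(t),\ou(t),a,X,v)\text{ for some }a\in A\big\}
\]
is convex. Then $(\oa(t),\oxi(t),\dot\oy(t))$ maximizes $H(t,\cdot)$ over the whole set $A\times N(t)\times\R^n$.
\end{corollary}

\begin{proof}
Assertion (i) is contained in the theorem. In (ii), homogeneity and invariance give $S_t(d)=\sigma\la\mathbf n,d\ra$, and every $w\perp\xi$ is a difference of two elements of $D(t)\cap\xi^\perp$. In (iii), the function $\phi(w):=\inf_{a\in A,\,\xi\in N(t)}E_t(a,\xi,w)$ is convex. We have $\phi(\dot\oy(t))=0$ by \eqref{weier}, and $\phi(w)\le E_t(\oa(t),\oxi(t),w)=o(|w-\dot\oy(t)|)$. A convex function with these two properties is nonnegative.
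\end{proof}

Assertion (iii) explains why correctors do not appear in convex problems. In general, Theorem~\ref{main} says that for a.e.\ regular $t$, the excess function satisfies \eqref{base} and has a corrector on $(D(t),D(t)^\circ)$. We now show that optimality imposes no other restriction on it.

\begin{theorem}\label{sharp}
Let $D$ be a polyhedral convex cone, $L:=D\cap(-D)$, and let $f\colon A\to\R^n$ be continuous. Let $E$ and $\nabla_{\xi,w}E$ be continuous on $A\times\R^n\times\R^n$, with $\nabla_{\xi,w}E$ of at most linear growth. Suppose that $E$ satisfies \eqref{base} at $(\oa,\oxi,\bar w)\in A\times D^\circ\times L$ and has a corrector on $(D,D^\circ)$.

Then there is a problem $(P)$ satisfying {\rm(H1)--(H4)}, with this $f$, with $C=D$, $\Xi=\R^n\times\{1\}$, and without constraints on $u$, that has a global minimizer along which $D(t)=D$ and $(a,\xi,\dot y)=(\oa,\oxi,\bar w)$. Its multipliers are unique up to a positive factor, and for $\lm=1$ they give $E_t=E$ on $[1/3,2/3]$.
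\end{theorem}

\begin{proof}
Let $S$ be a corrector. It is Lipschitzian and vanishes on $D\cap\oxi^\perp$ by Proposition~\ref{dual}(ii). Hoffman's bound \cite{hoffman}, which estimates the distance to a polyhedron by the violation of its inequalities, therefore gives $c_0\ge0$ with
\[
|S(y)|\le-c_0\la\oxi,y\ra\quad\text{for all }y\in D.
\]
Choose a smooth $\chi\ge0$ with $\chi(0)=\chi(1)=0$ and $\chi=1$ on $[1/3,2/3]$, and let $c:=c_0\max_{[0,1]}|\dot\chi|$. Put $x_0:=0$, $\varphi:=0$, and
\[
\ell(t,x,u,a,\dot x,\dot u):=\chi(t)\,E\big(a,-\dot x-f(a),\dot x-\dot u\big)-c\la\oxi,x-u\ra.
\]
Consider any feasible process. For a.e.\ $t$, the vector $\dot y(t)$ is orthogonal to all active gradients, so $y(t)+\ve\dot y(t)\in D\cap\xi(t)^\perp$ for small $\ve\ge0$. By \eqref{corr} and homogeneity,
\[
S(y+\ve\dot y)-S(y)\le\ve E(a,\xi,\dot y).
\]
Since $S$ is Lipschitzian, this gives $\frac d{dt}S(y)\le E(a,\xi,\dot y)$ a.e. Hence $\ell\ge\frac d{dt}[\chi S(y)]$ a.e., and $J\ge0$.

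The process with control $\oa$, state $\ox(t)=-t(f(\oa)+\oxi)$, and relative position $\oy(t)=t\bar w$ is feasible and has cost zero, so it is a global minimizer. Since $\ell_x+\ell_u=0$ and $f_x=0$, conditions \eqref{adj} and \eqref{trans} give $p=0$. Thus $\lm>0$. By \eqref{base} and \eqref{hid} we get $q=0$ and $h=0$, and so $E_t=\lm\chi(t)E$.
\end{proof}

As a first application, the number $\sigma$ in Corollary~\ref{linear}(ii) cannot be omitted. Take $D=\R_+$, $\oxi=-1$, $\bar w=0$, and $E=(1+\xi)^2+4(1+\xi)w+w^2$. The correctors are exactly the functions $S(d)=\sigma d$ with $2\le\sigma\le6$, and Theorem~\ref{sharp} realizes this $E$ along a global minimizer.

\section{Optimal Control of a Motion Model}\label{S7}

An agent in the plane is pushed by a right-angled blade whose corner is at $u(t)$. Thus $C=\R^2_+$, $f=0$, $x_0=0$, and $\Xi=\R^2\times\{1\}$. There is no control $a$ and no constraint on $u$. With $y=x-u$, the dynamics reads
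\[
\dot x_i\ge0,\qquad y_i\ge0,\qquad\dot x_iy_i=0,\qquad i=1,2.
\]
Let $v:=1-\dot x_1-\dot x_2$ be the shortfall from a desired rate of progress, and let $w:=\dot y$ be the slip of the agent relative to the blade. For a parameter $b\ge0$, we minimize
\begin{equation}\label{model}
J=\int_0^1\Big[v^2+|w|^2+2bt\,v\,(w_1+w_2)+b\,(y_1+y_2)\Big]dt.
\end{equation}
The integrand is strongly convex in the control velocity $\dot u$. Consider the process $\oz$ given by $\ox(t)=\ou(t)=(t/2,t/2)$. It carries the agent in the corner of the blade and has cost zero.

\begin{proposition}\label{example}
{\bf(i)} For every $b\ge0$, the process $\oz$ satisfies all conditions of Theorem~{\rm\ref{main}} except possibly the Weierstrass condition. It is optimal among the feasible processes with $\|\dot x-\dot\ox\|_{L^\infty}<1/2$.

{\bf(ii)} If $b\le1$, then $\oz$ is a global minimizer. If $b>1$, then $\oz$ violates the Weierstrass condition and is not an i.l.m.

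{\bf(iii)} If $bt>1/\sqrt2$, there is no nonzero $(\lm,p,q)\in\R_+\times\R^2\times\R^2$ for which $(\dot\ox(t),0)$ maximizes
\[
\la p,X\ra-\la q,w\ra-\lm\ell\big(t,\ox(t),\ou(t),X,X-w\big)\quad\text{over }\ \big\{(X,w)\ \big|\ X\in\R^2_+,\ X_1w_1=X_2w_2=0\big\}.
\]

{\bf(iv)} The process $\oz$ is a relaxed intermediate local minimizer in the sense of {\rm\cite{source,follow}} if and only if $b\le1/\sqrt2$.
\end{proposition}

\begin{proof}
(i) Conditions \eqref{nontr}, \eqref{adj}, and \eqref{trans} force $p=0$ and $\lm>0$; let $\lm=1$. Then $q=\Lambda=0$, $h=0$, and $\cK=\{0\}$, so the other conditions in question hold. If $\|\dot x-\dot\ox\|_{L^\infty}<1/2$, then both $\dot x_i$ are positive a.e. Hence $y=0$ and $J=\int v^2\,dt\ge0$.

(ii) Put $Q:=v^2+|w|^2+2v(w_1+w_2)$ and $S(y):=2\min\{y_1,y_2\}$. We claim that $\frac d{dt}S(y)\le Q$ a.e.\ along every feasible process. Where $\dot x=0$, we have $v=1$ and
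\[
Q=(1+w_2)^2+w_1^2+2w_1\ge2w_1.
\]
Likewise $Q\ge2w_2$, while the derivative of $S(y)$ equals $2w_1$ or $2w_2$. At a.e.\ time where $\dot x_1>0$, we have $y_1=0$ and $w_1=0$. There $S(y)$ attains its minimum, so its derivative is zero, and $Q=(v+w_2)^2\ge0$. The case $\dot x_2>0$ is symmetric, and the claim follows. For $b\le1$, the integrand in \eqref{model} therefore satisfies
\[
(1-bt)\big(v^2+|w|^2\big)+btQ+b(y_1+y_2)\ge\frac d{dt}\big[bt\,S(y)\big].
\]
Thus $J\ge bS(y(1))\ge0$.

Let $b>1$ and $t>1/b$. The excess function is $E_t=v^2+|w|^2+2btv(w_1+w_2)$ with $v=1+\xi_1+\xi_2$. Consider the tangent process $0\to(1,0)\to0$ with unit durations, with reaction $(0,-2)$ on the way out and zero reaction on the way back. Its excess is $4(1-bt)<0$. By Proposition~\ref{dual}, $E_t$ has no corrector, and by Theorem~\ref{main}, $\oz$ is not an i.l.m.

(iii) Suppose that $(\lm,p,q)$ has the maximization property. Varying $X$ near $(1/2,1/2)$ with $w=0$ gives $p=0$. The choice $X=(0,1)$, $w=(w_1,0)$ gives $q_1w_1+\lm w_1^2\ge0$ for all $w_1$, so $q_1=0$. By symmetry, $q_2=0$. Finally, $X=0$ and $w=-(bt,bt)$ give $\lm(1-2b^2t^2)\ge0$, so $\lm=0$.

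(iv) The form $v^2+|w|^2+2btv(w_1+w_2)$ is positive semidefinite exactly when $bt\le1/\sqrt2$. For $b\le1/\sqrt2$, the integrand is thus convex in the velocities, and relaxation does not change the problem. For $bt>1/\sqrt2$, it is strictly concave on a line through $(\dot\ox(t),\dot\ou(t))$, which is an interior point of the velocity set $\R^2_+\times\R^2$. Convexification then strictly lowers the cost of $\oz$, whereas a relaxed minimizer must keep its cost.
\end{proof}

For $1/\sqrt2<b\le1$, the global minimizer $\oz$ is therefore not covered by \cite{source,follow}. Theorem~\ref{main} applies to it, and by (iii) its corrector is nonlinear for $t>1/(b\sqrt2)$. The inequalities for $Q$ above show that $S_t(d)=2bt\min\{d_1,d_2\}$ is such a corrector.

\section{Conclusions and Future Research}\label{S8}

Under (H1)--(H4), every intermediate local minimizer of $(P)$ satisfies a maximum principle, whether or not it survives relaxation. The Weierstrass condition in this principle tests the minimizer against sweeping motions in the tangent cone. It is sharp for regular times, and at corners it cannot always be expressed by adjoint vectors.

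Three questions are left open here. The first is whether constant rank can be replaced by positive linear independence, under which the deformations of Proposition~\ref{geom} need not exist. The second is the form of the conditions for nonsmooth running costs. The third is the lower semicontinuous envelope of \eqref{cost}. Proposition~\ref{example} shows that convexification in the velocities can lower the optimal value, and it suggests minimizing over tangent processes instead.

\end{document}
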